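# A short analysis of ad allocation with unreliable estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mahdian, Nazerzadeh and Saberi gave an algorithm that allocates search queries to budget-constrained advertisers with the help of an untrusted oracle. For small bids, they determined its competitive ratio against the offline optimum and against the oracle. The second ratio came from a factor-revealing linear program. We give an elementary proof of both results, for the same algorithm, with the same constants, and for every value $\alpha\ge1$ of its parameter. The linear program is replaced by one inequality per advertiser, whose slack is monotone or concave in a suitable variable and so needs checking at only two points. If each bid is at most an $\varepsilon$ fraction of the bidder's budget, and payments are capped at the remaining budget, both guarantees hold up to a factor $1+\alpha\varepsilon$.

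## 1 Introduction

A search engine must assign each query to an advertiser before seeing the next one, and cannot charge an advertiser more than her budget. When bids are small relative to budgets, the best competitive ratio for this problem is $1-1/e$, as shown by Mehta et al. [7]. A traffic forecast can lead to much more revenue when it is right, and to much less when it is wrong.

Mahdian, Nazerzadeh and Saberi [5] model the forecast as an oracle that recommends an advertiser for each query. Their algorithm has a parameter $\alpha\ge1$ measuring its trust in the oracle. Their main result (Theorems 3 and 4 of [5]) is that, for small bids, it earns both a fraction $\gamma_w$ of the optimal revenue and a fraction $\gamma_a$ of the oracle's revenue. We will obtain these constants in the form

$$
\gamma_w=\frac{1-e^{-\alpha}}{\alpha},\qquad
\gamma_a=1-\frac{1-\gamma_w}{M},\qquad
M=\min_{0\le x<1}\left\{\alpha\bigl(1-e^{\alpha(x-1)}\bigr)+\frac{1-\gamma_w}{1-x}\right\}.
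$$

The difficult constant is $\gamma_a$. The proof in [5] cuts the budgets into $k$ levels, writes a linear program with $\Theta(k^2)$ variables, and constructs a dual solution as $k\to\infty$. Dual feasibility splits into two families of inequalities, one involving a logarithmic threshold. These are verified by a convexity analysis in two ranges of $\alpha$.

Two observations remove all of these steps. First, the algorithm's history with an advertiser can be summarized by two numbers: her spending $t$ on queries where the oracle was followed, and her spending $s$ on queries where it was overruled. Second, one should hold $t$ fixed, whereas the linear program groups advertisers by $t+s$. With $t$ fixed, the slack in the required inequality is monotone or concave in $s$. At one endpoint the inequality is immediate, and at the other it follows from the definition of $M$. The two ranges of $\alpha$ appear only afterwards, when we evaluate $M$ to recover the formulas of [5]. The proof is self-contained and treats finite bids directly.

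**Related work.** Summing discounted bids over the queries is the method of Mehta et al. [7]. Integrating the discount function and checking an inequality for each advertiser is familiar from the primal-dual analyses of Buchbinder, Jain and Naor [1] and of Devanur, Jain and Kleinberg [3]. Our proof for $\gamma_w$ is this standard argument. From [5] we take the idea of summing only over overruled queries, and the tight example for $\gamma_a$. Our $1/M$ plays the role of their dual variable $y$. What we add is the short route from that sum to the exact constant. Our comparisons refer to the conference paper [5]; we have not examined the presentation in its journal version [6].

Spaeh and Ene [8] carried the approach over to display ads and generalized assignment. Choo, Jin and Shin [2] obtained a better tradeoff for small bids, and Lindermayr, Megow and Paul [4] improved it further for fractional allocations. The last two papers also reduce the comparison with the oracle to per-advertiser inequalities. They analyze different algorithms, whose discount functions depend on the advice, so their theorems do not give the ratios of the rule studied here.

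## 2 The allocation problem

Advertiser $i$ has a budget $B_i>0$ and bids $b_{iq}$ on query $q$, where $0\le b_{iq}\le\varepsilon B_i$. Finitely many queries arrive online, and each is assigned to one advertiser. She pays her bid or her remaining budget, whichever is smaller. The small-bids setting of [5] is the limit $\varepsilon\to0$ with $\alpha$ fixed.

**Unreliable estimates.** With each query, an arbitrary oracle recommends an advertiser. We write $\mathrm{EST}$ for the revenue from following all the recommendations, $\mathrm{OPT}$ for the optimal offline revenue, and $\mathrm{ALG}$ for the revenue of the algorithm.

Capping the payments is immaterial in the limit. If partial payments are forbidden, one can simulate the capped algorithm and discard the queries it does not charge in full. This loses at most $\varepsilon B_i$, and only from an advertiser who would have paid $B_i$. At least $(1-\varepsilon)\mathrm{ALG}$ remains.

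## 3 The algorithm

Fix $\alpha\ge1$. For $x\in[0,1]$ let

$$
\Phi(x)=1-e^{\alpha(x-1)},\qquad \Psi(x)=\int_0^x\Phi(u)\,du,\qquad A=\Psi(1).
$$

The function $\Phi$ decreases strictly to $\Phi(1)=0$, and $|\Phi'|\le\alpha$. Integrating $\Phi'=\alpha(\Phi-1)$ gives

$$
\alpha\Psi(x)+\Phi(0)-\Phi(x)=\alpha x. \tag{1}
$$

In particular $A=1-\Phi(0)/\alpha=1-\gamma_w$.

If advertiser $i$ has spent a fraction $x$ of her budget when $q$ arrives, her *discounted bid* is $\Phi(x)b_{iq}$. The rule of [5, Figure 1] is as follows.

> **Algorithm.** If the largest discounted bid is more than $\alpha$ times that of the recommended advertiser, *overrule* the oracle and give the query to an advertiser with the largest discounted bid. Otherwise follow the oracle.

Let $\sigma_q$ be the discounted bid of the winner of $q$, and let $f_i$ be the fraction of $B_i$ spent at the end. The discounted bid of $i$ on $q$ is at least $\Phi(f_i)b_{iq}$, so

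$$
\alpha\sigma_q\ge\Phi(f_i)\,b_{iq}\qquad\text{for all } i \text{ and } q, \tag{2}
$$

$$
\sigma_q\ge\alpha\,\Phi(f_i)\,b_{iq}\qquad\text{if the oracle recommends } i \text{ for } q \text{ and is overruled.} \tag{3}
$$

Both guarantees use the same upper bound on the $\sigma_q$.

**Lemma 1** *Let $\mathcal C$ be any set of queries, and let $s_iB_i$ be the amount that advertiser $i$ pays the algorithm for queries in $\mathcal C$. Then*

$$
\sum_{q\in\mathcal C}\sigma_q\le\sum_iB_i\Psi(s_i)+\alpha\varepsilon\,\mathrm{ALG}.
$$

**Proof:** Suppose $i$ wins $q\in\mathcal C$ and pays $\delta B_i$, so that $\delta\le\varepsilon$. Let $x$ be the fraction of her budget spent before $q$, and let $s\le x$ be the fraction spent on earlier queries of $\mathcal C$. We claim that

$$
\sigma_q\le B_i\int_s^{s+\delta}\bigl(\Phi(u)+\alpha\varepsilon\bigr)\,du .
$$

If she pays her full bid, then $\sigma_q=B_i\delta\,\Phi(x)\le B_i\delta\,\Phi(s)$, and the claim follows from $|\Phi'|\le\alpha$. Otherwise $\delta=1-x$, so $\Phi(x)\le\alpha\delta$ and $\sigma_q\le\alpha\delta\cdot\varepsilon B_i$, which again gives the claim. Now sum over $q\in\mathcal C$. The intervals $[s,s+\delta]$ of advertiser $i$ tile $[0,s_i]$, and $\sum_iB_is_i\le\mathrm{ALG}$. $\square$

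## 4 Competitive ratio against the offline optimum

**Theorem 2** *For every $\alpha\ge1$, every oracle and every input with $b_{iq}\le\varepsilon B_i$,*

$$
(1+\alpha\varepsilon)\,\mathrm{ALG}\ge\gamma_w\,\mathrm{OPT},\qquad\text{where }\gamma_w=\frac{1-e^{-\alpha}}{\alpha}.
$$

**Proof:** Let $i$ pay $g_iB_i$ in an optimal allocation. Sum (2) over the pairs $(i,q)$ of that allocation, and apply Lemma 1 to the set of all queries:

$$
\sum_iB_ig_i\Phi(f_i)\le\alpha\sum_iB_i\Psi(f_i)+\alpha^2\varepsilon\,\mathrm{ALG}.
$$

Since $g_i\le1$, we also have

$$
\sum_iB_ig_i\bigl(\Phi(0)-\Phi(f_i)\bigr)\le\sum_iB_i\bigl(\Phi(0)-\Phi(f_i)\bigr).
$$

By (1), the sum of these inequalities is $\Phi(0)\,\mathrm{OPT}\le\alpha(1+\alpha\varepsilon)\,\mathrm{ALG}$. $\square$

**Tight Example:** Take two advertisers with $B_1=\alpha A/\Phi(0)$ and $B_2=1$, and two phases of $N$ queries each. On the $k$-th query of the first phase, advertiser 1 bids $\alpha\Phi(k/N)/(N\Phi(0))$, advertiser 2 bids $1/N$, and the oracle recommends 2. In the second phase only advertiser 2 bids, at $1/N$ per query.

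By induction on $k$, the discounted bids in the first phase are $\alpha\Phi(k/N)/N$ and $\Phi((k-1)/N)/N$, and the oracle is followed. This exhausts advertiser 2, so $\mathrm{ALG}=1$. Giving the first phase to advertiser 1 and the second to advertiser 2 earns $B_1+1-o(1)=1/\gamma_w-o(1)$ as $N\to\infty$.

## 5 Competitive ratio against the oracle

Define

$$
H(x)=\alpha\Phi(x)+\frac{A}{1-x},\qquad M=\min_{0\le x<1}H(x),\qquad\gamma_a=1-\frac AM. \tag{4}
$$

The minimum exists because $H(x)\to\infty$ as $x\to1$. Moreover $M\ge1$. To see this, put $u=1-x$. Since $\alpha\ge1$, we have $\Phi(x)\ge1-e^{-u}$, and integrating gives $A\ge1/e$. As $ue^{-u}\le1/e$, it follows that $H(x)\ge(1-e^{-u})+e^{-u}=1$.

The next lemma takes the place of the factor-revealing program.

**Lemma 3** *If $0\le t\le1$ and $s,m\in[0,1-t]$, then*

$$
\Psi(s)-\alpha m\,\Phi(t+s)\le M(t+s)-(M-A)(t+m).
$$

**Proof:** Fix $t$ and $m$, and let $G(s)$ be the right side minus the left side. Then

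$$
G'(s)=(M-1)+Ke^{\alpha(s-1)},\qquad\text{where }K=1-\alpha^2me^{\alpha t}.
$$

If $K\ge0$ then $G$ is nondecreasing, and if $K<0$ then $G$ is concave. In both cases its minimum on $[0,1-t]$ is attained at an endpoint. At the right endpoint,

$$
G(1-t)=M-(M-A)(t+m)-\Psi(1-t)\ge M-(M-A)-A=0 .
$$

If $t=1$ this is the only endpoint. Otherwise $M\le H(t)$ gives

$$
G(0)=A(t+m)-m\bigl(M-\alpha\Phi(t)\bigr)\ge A(t+m)-\frac{Am}{1-t}=\frac{At(1-t-m)}{1-t}\ge0.\qquad\square
$$

To state the closed forms, let $\alpha^*\approx1.793$ be the positive root of $e^\alpha=1+\alpha+\alpha^2$. It is unique and lies in $(1,2)$, because $(e^\alpha-1-\alpha)/\alpha^2=\sum_{k\ge0}\alpha^k/(k+2)!$ is strictly increasing, is below 1 at $\alpha=1$, and is above 1 at $\alpha=2$.

**Theorem 4** *For every $\alpha\ge1$, every oracle and every input with $b_{iq}\le\varepsilon B_i$,*

$$
(1+\alpha\varepsilon)\,\mathrm{ALG}\ge\gamma_a\,\mathrm{EST}.
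$$

*For $\alpha\ge\alpha^*$ the constant is*

$$
\gamma_a=\frac{\alpha(e^\alpha-1)}{(\alpha-\frac1\alpha)(e^\alpha-1)+e^\alpha}. \tag{5}
$$

*For $1<\alpha<\alpha^*$ it is*

$$
\gamma_a=1-\frac{1-\frac1\alpha(1-e^{-\alpha})}{\alpha\bigl(1-(1+\alpha(f^*-1))e^{\alpha(f^*-1)}\bigr)}, \tag{6}
$$

*where $f^*$ is the unique solution in $(0,1)$ of $(\alpha(f-1))^2e^{\alpha(f-1)}=1-\frac1\alpha(1-e^{-\alpha})$.*

**Proof:** Let $\mathcal C$ be the set of queries on which the oracle is overruled. Write $f_i=t_i+s_i$, where $s_iB_i$ is what $i$ pays for queries in $\mathcal C$ and $t_iB_i$ is what she pays for the others. The latter were all recommended to her. Hence her payment in the oracle's allocation is $(t_i+m_i)B_i$ for some $m_i\in[0,1-t_i]$.

If $f_i<1$, she has always paid her full bid, so her bids on the queries of $\mathcal C$ recommended to her total at least $m_iB_i$. If $f_i=1$, then $\Phi(f_i)=0$. Therefore (3) and Lemma 1 give

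$$
\sum_iB_i\,\alpha m_i\Phi(f_i)\le\sum_{q\in\mathcal C}\sigma_q\le\sum_iB_i\Psi(s_i)+\alpha\varepsilon\,\mathrm{ALG}.
$$

Applying Lemma 3 to each advertiser,

$$
-\alpha\varepsilon\,\mathrm{ALG}\le\sum_iB_i\bigl(\Psi(s_i)-\alpha m_i\Phi(f_i)\bigr)\le M\cdot\mathrm{ALG}-(M-A)\,\mathrm{EST}.
$$

Dividing by $M\ge1$ proves the guarantee.

For the closed forms we locate the minimum of $H$. With $z=\alpha(1-x)$,

$$
(1-x)^2H'(x)=A-z^2e^{-z}. \tag{7}
$$

On $z\ge0$, the function $z^2e^{-z}$ increases strictly up to its maximum $4e^{-2}$ at $z=2$. If $\alpha\ge2$, then $A\ge\int_0^1(1-e^{-2u})\,du=(1+e^{-2})/2>4e^{-2}$, so $H$ is increasing. If $1<\alpha<2$, the right side of (7) increases strictly with $x$ and tends to $A>0$. Its value at $x=0$ is

$$
A-\alpha^2e^{-\alpha}=\frac{(\alpha-1)(e^\alpha-1-\alpha-\alpha^2)}{\alpha e^\alpha}, \tag{8}
$$

which has the sign of $\alpha-\alpha^*$.

So for all $\alpha\ge\alpha^*$ we have $M=H(0)=\alpha\Phi(0)+A$, which gives (5). For $1<\alpha<\alpha^*$ the minimum is at the unique zero $f^*$ of (7). There $A/(1-f^*)=\alpha ze^{-z}$, so $M=\alpha(1-(1-z)e^{-z})$, which gives (6). $\square$

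The threshold in [5] is defined by the vanishing of the left side of (8). Once the trivial root $\alpha=1$ is excluded, it is our $\alpha^*$.

**Tight Example:** The following version of the example in [5] covers all $\alpha\ge1$ at once. Let $x$ minimize $H$, and set $B_1=A/(\alpha(1-x)\Phi(x))$ and $B_2=1$. There are three phases of $N$ queries each.

1. Only advertiser 1 bids, at $xB_1/N$ per query. The oracle recommends 1.
2. On the $k$-th query, advertiser 1 bids $\Phi(k/N)/(\alpha N\Phi(x))$ and advertiser 2 bids $1/N$. The oracle recommends 1.
3. Only advertiser 2 bids, at $1/N$ per query. The oracle recommends 2.

The oracle earns $B_1+1-o(1)$ as $N\to\infty$. The algorithm follows it in the first phase. By induction on $k$, the discounted bids in the second phase are $\Phi(k/N)/(\alpha N)$ and $\Phi((k-1)/N)/N$, and the oracle is overruled. This exhausts advertiser 2, so the third phase earns nothing. Thus

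$$
\frac{\mathrm{ALG}}{\mathrm{EST}}\longrightarrow\frac{xB_1+1}{B_1+1}=1-\frac{A}{H(x)}=\gamma_a .
$$

## 6 Conclusion

Both small-bid ratios of the algorithm follow from one bound on the winning discounted bids, combined with identity (1) for $\gamma_w$ and with Lemma 3 for $\gamma_a$. The two endpoints in Lemma 3 also explain why two advertisers suffice for the worst case. Advertiser 1 of the last example wins nothing against the oracle's advice, so she has $s=0$. Advertiser 2 spends her whole budget on such queries, so she has $s=1-t$.
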